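# WHEN PARALLEL REFINEMENT WORKS: SUBDIVISION SAMPLERS MISS EXACTLY THE SINGULAR CONTINUOUS MASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subdivision models generate a point of $\mathbb R^D$ by choosing nested cells, which lets them represent distributions on fractals and manifolds. Their fast sampler, parallel refinement, draws the new digits of different coordinates independently at fine levels. Its existing guarantee requires a smooth positive density. We determine exactly which targets it can sample. For every probability measure and almost every placement of the grid, the best total variation error achievable uniformly in the output precision equals the mass of the target's singular continuous part. Atoms and arbitrarily rough densities can therefore be sampled to any accuracy. Mass spread continuously over a Lebesgue-null set is lost entirely, however the predictors are trained. In the plane, only countably many grid orientations are exceptional. We also show that a vanishing factorization error per level does not imply correct sampling.

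## 1 INTRODUCTION

Subdivision Measure Matching (SMM) describes a distribution by the share of each cell's mass that passes to each child (Anonymous, 2026). These shares exist without a density, and fractal targets are a main motivation for the model. To reduce sampling cost, SMM switches at some level to parallel refinement, predicting all patches of coordinates independently given the current cell. Theorem 3 of that paper bounds the resulting error at cell size $h$ by $O(h^4)$, assuming a $C^2$ log-density. This assumption excludes the fractals.

We ask **for which targets a single switching level is accurate at every output precision**. In one fixed grid, the answer depends on alignment: an axis-parallel product of Cantor measures is sampled exactly. We show that once such coincidences are removed, the answer is given by the Lebesgue decomposition.

The difficulty is that a parallel sampler can be very far from a product measure. Its marginals may be arbitrarily nonuniform and may depend on all earlier digits of all coordinates. We must rule out every such sampler, for a target with no assumed dimension, doubling property or self-similarity.

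The paper makes three contributions.

1. We prove an **exact error formula** for every target in almost every grid. The lower bound allows arbitrary predictors and adaptive switching, and holds even with only two patches.
2. We show that the **exceptional orientations in the plane are countable**, and that this cannot be improved.
3. We show that **vanishing factorization error is insufficient** for correctness, and that regular fractals and manifolds accumulate factorization error linearly in depth, on average over grids.

## 2 RELATED WORK

### 2.1 Factorized Parallel Sampling

The closest result is the SMM bound above, which builds on Baptista et al. (2024). For masked diffusion models, Lavenant & Zanella (2025) separate learning error from factorization error. They, Li & Cai (2025), and Chen et al. (2025) analyze random unmasking orders on finite strings. In subdivision the order is fixed by scale, and the number of digits grows with precision. None of these works relates the error to the Lebesgue decomposition of the target.

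### 2.2 Criteria for Absolute Continuity

Kakutani (1948) and Kabanov, Liptser & Shiryaev (1977) decide absolute continuity through sums of Hellinger distances. Our fixed-grid statement, Theorem 1(i), is an application of their method. Fefferman, Kenig & Pipher (1991), Buckley (1993), and Orponen (2019) give related square-function criteria. These compare a measure at each scale with a prescribed reference measure. We instead control only the distance to the family of all product laws, which contains both the uniform law and the point masses.

### 2.3 Independence in Several Frames

Independence in rotated frames characterizes Gaussian laws, by results going back to Maxwell and Kac (1939). Corollary 1.2 is a counterpart for measure classes. The proof of Theorem 1 borrows the tangent-measure method and connectedness argument of Preiss (1987), the half-mass rescaling of Lions (1984), and a Borel–Cantelli argument in the style of Philipp (1967). Its final step uses box splines (de Boor et al., 1993) in a discrete analogue of stochastic localization (Eldan, 2013).

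## 3 METHOD

Section 3.1 defines subdivision in a rotated and shifted grid. Section 3.2 defines the samplers and their error.

### 3.1 Subdivision Representations

Fix $D,K\ge2$ and a partition of the coordinates into $N\ge2$ patches. Put $h_t=K^{-t}$. For $R\in SO(D)$, a *cube of level* $t\in\mathbb Z$ is
$$C=C_{R,t}[y]=y+h_tR[0,1)^D.$$
Its children are $C^a=C_{R,t+1}[y+h_{t+1}Ra]$, for $a\in\{0,\dots,K-1\}^D$. If $\mu(C)>0$, the *child law* is $\mu_C(a)=\mu(C^a)/\mu(C)$.

For $u\in[0,1)^D$, the *grid* $(R,u)$ has as its level-$t$ cells the cubes with $y\in R(u+h_t\mathbb Z^D)$, for $t\ge0$. We write $C_t(x)$ for the cell containing $x$.

The target $P$ is any Borel probability measure on $\mathbb R^D$, taken after any normalization of the data. Its Lebesgue decomposition is
$$P=P_{\rm ac}+P_{\rm at}+P_{\rm sc}.$$
The first part has a density and the second is atomic. The *singular continuous* part $P_{\rm sc}$ has no atoms and is carried by a Lebesgue-null set.

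### 3.2 Parallel Sampling

A *sampler* $Q$ is a probability law on paths $C_0\supset C_1\supset\cdots$ of cells. Measures on $\mathbb R^D$ induce measures on paths. The error of $Q$, uniformly in precision, is
$$\operatorname{Err}(P,Q)=\sup_T\ \frac12\sum_{C\text{ of level }T}|P(C)-Q(C)|.\tag{1}$$
This equals the total variation distance on path space.

We call $Q$ *eventually parallel* if, along $Q$-almost every path, $Q_{C_t}$ is a product over the patches for all large $t$. The switching level may depend on the path.

Let $\bar P_C$ be the product of the patch marginals of $P_C$. The ideal SMM sampler $\widetilde P_r$ agrees with $P$ through level $r$. In cells of level at least $r$ it uses $\bar P_C$, or the uniform law if $P(C)=0$. The factorization error at level $t$ is
$$\Delta_t=\mathbb E_P\,\mathrm{KL}(P_{C_t}\|\bar P_{C_t}).\tag{2}$$

## 4 RESULTS

**Theorem 1 (exact error of parallel refinement).** Let $P$ be a Borel probability measure on $\mathbb R^D$.

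(i) In every grid,
$$\lim_{r\to\infty}\operatorname{Err}(P,\widetilde P_r)=\inf_{Q\text{ eventually parallel}}\operatorname{Err}(P,Q)\le P_{\rm sc}(\mathbb R^D).\tag{3}$$

(ii) There is a Haar-null set $\mathcal N\subset SO(D)$ such that, for each $R\notin\mathcal N$ and almost every $u$, every eventually parallel sampler is singular to $P_{\rm sc}$. In these grids, equality holds in (3).

(iii) If $D=2$, then $\mathcal N$ can be taken countable. Conversely, for any countable set of orientations, there is a target for which (3) is strict at all of them and for all shifts.

In (ii), the sampler may be chosen with full knowledge of the target and the grid. The proof occupies Appendices A–E.

**Corollary 1.1 (no summable bound).** If $P_{\rm sc}\ne0$, then $\sum_t\Delta_t=\infty$ in almost every grid.

Thus the SMM estimate cannot be extended to such a target in generic position, even with $h^4$ replaced by any other summable rate.

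**Corollary 1.2 (domination by product measures).** Suppose that, for a non-null set of $R$, the measure $P$ is absolutely continuous with respect to some probability measure with independent patches in the frame $R$. Then $P_{\rm sc}=0$. In the plane, uncountably many $R$ suffice.

The next two statements describe how quickly the failure can accumulate. They are proved in Appendix F.

**Proposition 2 (vanishing error is insufficient).** There is a singular continuous $P$ with $\Delta_t=O(1/t)$ uniformly over all grids. In almost every grid, every eventually parallel sampler nevertheless has $\operatorname{Err}(P,Q)=1$.

**Proposition 3 (regular fractals and manifolds).** Let $0<\alpha<D$. Suppose $P(B(x,\rho))\asymp\rho^\alpha$ uniformly for $x\in\operatorname{supp}P$ and $0<\rho\le1$. For a uniformly random grid,
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E_{R,u}\Delta_t>0.\tag{4}$$

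This covers the natural measures on the Sierpinski triangle and tetrahedron, and surface measure on a compact smooth surface in $\mathbb R^3$.

## 5 CONCLUSION

Subdivision with joint predictions represents every probability measure. In a generic grid, parallel refinement can approximate exactly the mixtures of a density and atoms. Smoothness affects how early one may switch to parallel sampling. The singular continuous mass is the error that no choice of switching level or predictor can remove.

## A THE ERROR IN A FIXED GRID

Write $H^2(p,q)=\sum_a(\sqrt{p_a}-\sqrt{q_a})^2$, and define
$$\delta(C)=\min_{q\text{ product}}H^2(P_C,q),\qquad S(x)=\sum_{t\ge0}\delta(C_t(x)).$$
We set $\delta(C)=0$ when $P(C)=0$.

**Lemma A.1 (Hellinger criterion).** Every eventually parallel $Q$ is singular to $P|_{\{S=\infty\}}$. Moreover, $\operatorname{Err}(P,\widetilde P_r)\to P(S=\infty)$.

*Proof.* Under $P$, the ratio $Z_t=Q(C_t)/P(C_t)$ converges to the density $Z$ of the part of $Q$ that is absolutely continuous with respect to $P$. Also $\operatorname{Err}(P,Q)=\mathbb E(1-Z)_+$.

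Put $H_t=H(P_{C_t},Q_{C_t})$, choosing $Q_C$ arbitrarily if $Q(C)=0$. The process
$$\sqrt{Z_t}\exp\Big(\tfrac12\sum_{s<t}H_s^2\Big)$$
is a nonnegative supermartingale. Hence $\sum_tH_t^2<\infty$ almost surely on $\{Z>0\}$. On that event $P\ll Q$, so $\delta(C_t)\le H_t^2$ for large $t$. Thus $Z=0$ almost surely on $\{S=\infty\}$, which proves the first claim.

For $Q=\widetilde P_r$ we have $Z=\prod_{t\ge r}(1+\zeta_t)^2$, where
$$1+\zeta_t=\sqrt{\bar P_{C_t}(a)/P_{C_t}(a)}>0$$
and $a$ is the realized child. With $\bar H_t=H(P_{C_t},\bar P_{C_t})$, the conditional mean of $\zeta_t$ is $-\bar H_t^2/2$. Its conditional second moment is at most $\bar H_t^2$.

For any product $q$, subadditivity and data processing give $H^2(q,\bar P_C)\le NH^2(q,P_C)$. Hence $\bar H_t^2\le(1+\sqrt N)^2\delta(C_t)$. A martingale converges where its predictable quadratic variation is finite, so $\sum\zeta_t$ and $\sum\zeta_t^2$ converge almost surely on $\{S<\infty\}$. There $Z\to1$ as $r\to\infty$. Dominated convergence finishes the proof. □

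*Proof of Theorem 1(i).* By Lemma A.1, the limit and the infimum both equal $P(S=\infty)$. Every point mass is a parallel sampler. So is a probability measure with positive constant density on each level-zero cell. The lemma therefore shows that $P|_{\{S=\infty\}}$ is atomless and Lebesgue-singular. Its mass is at most $P_{\rm sc}(\mathbb R^D)$. □

## B AVERAGING OVER SHIFTS

Merging patches can only decrease $\delta$. We therefore assume that there are two patches, labeled so that the first contains coordinate $1$ and the second contains coordinate $D$. Let $a|b$ take its first patch from $a$ and its second from $b$. Balls are closed, and limits of measures are vague.

For a Radon measure $\mu$ and a cube $C$, put $m_a=\mu(C^a)$ and
$$\Gamma_\mu(C)=\sum_{a,b}\big(\sqrt{m_am_b}-\sqrt{m_{a|b}m_{b|a}}\big)^2.$$
The involution $(a,b)\mapsto(a|b,b|a)$ preserves $q\otimes q$ for every product $q$. With $\delta$ computed for $\mu$, the triangle inequality for $H$ gives
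$$\Gamma_\mu(C)\le8\mu(C)^2\delta(C),\qquad \Gamma_\mu(C)\le2\mu(C)^2.\tag{B1}$$
For $x\in\operatorname{supp}\mu$, define
$$g_t^R(x)=\frac{\mathbb E_u\Gamma_\mu(C_t(x))}{\mu(B(x,Dh_t))^2}\in[0,2],\qquad E_R=\Big\{x:\sum_tg_t^R(x)<\infty\Big\}.$$

**Lemma B.1 (divergence for almost every shift).** If $\sum_tg_t^R(x)=\infty$, then $S(x)=\infty$ for almost every $u$.

*Proof.* Write $C_t(x)=x+h_tR([0,1)^D-w_t)$. Then $w_0$ is uniform on $[0,1)^D$ and $w_t=K^tw_0\bmod1$. Put
$$f_t(w_t)=\Gamma_\mu(C_t(x))/\mu(B(x,Dh_t))^2.$$

Divide $[0,1)^D$ into $K^{nD}$ equal subcubes. For a fixed point $y$, the set of $w_t$ for which $y$ lies in a specified child is a box. Its indicator is nonconstant on at most a fraction $2DK^{-n}$ of the subcubes. Integrating in $y$ shows that each normalized child mass has average oscillation $O(K^{-n})$ over the subcubes. Since $\Gamma$ is $\frac12$-Hölder in masses bounded by one, $f_t$ has average oscillation $O(K^{-n/2})$.

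Given $w_{t+n}$, the variable $w_t$ is uniform on a set containing one point of each subcube. Hence $|\mathbb E[f_t\mid w_{t+n}]-\mathbb Ef_t|\lesssim K^{-n/2}$, and
$$|\operatorname{Cov}(f_t,f_{t+n})|\lesssim K^{-n/2}g^R_{t+n}(x).$$
The variance of $\sum_{t\le T}f_t$ is thus at most a constant times its mean. Chebyshev's inequality and monotonicity give almost sure divergence. Finally, $f_t\le8\delta(C_t(x))$. □

Call a Radon measure $\nu$ *$R$-factorized* if $\Gamma_\nu(C_{R,j}[y])=0$ for every $j\in\mathbb Z$ and almost every $y$.

**Lemma B.2 (passage to limits).** Suppose $t_n\to\infty$ and $\nu_n=\mu(z_n+h_{t_n}\,\cdot)/M_n\to\nu$. If
$$M_n^{-1}\int_{B(z_n,Lh_{t_n})}g^R_{t_n+j}\,d\mu\to0\quad\text{for all }L\in\mathbb N,\ j\in\mathbb Z,\tag{B2}$$
then $\nu$ is $R$-factorized.

*Proof.* Put $C=C_{R,j}[y]$ and $L'=L+2Dh_j$. By Fubini,
$$\int_{|y|\le L}\nu_n(C)\Gamma_{\nu_n}(C)\,dy\le h_j^D\,\nu_n(B(0,L'))^2\,M_n^{-1}\int_{B(z_n,L'h_{t_n})}g^R_{t_n+j}\,d\mu\to0.$$
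For almost every $y$, the boundaries of the children are $\nu$-null. Fatou's lemma gives $\nu(C)\Gamma_\nu(C)=0$ almost everywhere, and hence $\Gamma_\nu(C)=0$. □

From now on, $\sigma$ is Haar measure on $SO(D)$ or, if $D=2$, any atomless Borel probability measure on $SO(2)$.

**Proposition B.3 (divergence on singular measures).** If $\mu$ is an atomless, Lebesgue-singular probability measure, then $\mu(E_R)=0$ for $\sigma$-almost every $R$.

*Proof of Theorem 1(ii)–(iii), given Proposition B.3.* Assume $P_{\rm sc}\neq0$ and let $\mu$ be its normalization. The Borel set $\mathcal N=\{R:\mu(E_R)>0\}$ is null for every permitted $\sigma$. In the plane it is countable, because every uncountable Borel set carries an atomless probability measure.

For $R\notin\mathcal N$, Lemma B.1 and Fubini show that, for almost every $u$, the sum $S$ for $\mu$ diverges $\mu$-almost everywhere. By Lemma A.1, every eventually parallel $Q$ is singular to $P_{\rm sc}$. Hence $\operatorname{Err}(P,Q)\ge P_{\rm sc}(\mathbb R^D)$.

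For the converse in (iii), take $P=\sum_{i\ge1}2^{-i}(R_i)_\#(\kappa\otimes\kappa)$, where $\kappa$ is the Cantor measure. In any grid with orientation $R_i$, the $i$th component is a parallel sampler with error less than one. □

*Proof of the corollaries.* Since $\mathrm{KL}\ge H^2$, we have $\sum_t\Delta_t\ge\mathbb E_PS$. In almost every grid, $P(S=\infty)=P_{\rm sc}(\mathbb R^D)$, which gives Corollary 1.1. For Corollary 1.2, choose one of the given frames outside $\mathcal N$. The dominating product measure is parallel for every shift. Thus $P_{\rm sc}$ is both singular and absolutely continuous with respect to it. □

It remains to prove Proposition B.3. Appendix C classifies factorized measures. Appendix D shows that a counterexample would look like Lebesgue measure at all small scales, on a set of positive mass. Appendix E shows that this is incompatible with singularity and summability.

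## C RIGIDITY OF FACTORIZED MEASURES

### C.1 Generic frames

Let $\Pi_R$ be the projection onto the span of the axes $Re_j$ in the first patch. For fixed data, each of the following holds for $\sigma$-almost every $R$.

- **(N1)** For $w\ne0$ and $c\in\mathbb R$, we have $\langle Re_j,w\rangle\ne c$ for all $j$.
- **(N2)** For a symmetric non-scalar matrix $M$, we have $\langle Re_1,MRe_D\rangle\ne0$.
- **(N3)** Let $n\neq0$, let $\mathcal T$ be a nonempty compact set of unit vectors, and put $\psi(v)=\max_{w\in\mathcal T}\langle v,w\rangle$. Then $\psi(\Pi_Rn)\ne0$ and $\psi(n-\Pi_Rn)\ne0$.

The exceptions to (N1) and (N2) are zero sets of nonzero analytic functions. They are Haar-null, and finite when $D=2$.

For (N3), suppose $\psi(v)=0$ with maximizer $w$. Then $\psi(v+\varepsilon w)>0$ for $\varepsilon>0$. So $\{\psi=0\}$ lies in the boundary of the convex cone $\{\psi\le0\}$. It meets the sphere in a null set, with at most two points when $D=2$. This settles the planar case. Under Haar measure, the direction of either projection has a density on the sphere: its law is symmetric about $n$, and its squared cosine with $n$ has a beta distribution.

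We also use the following fact.

- **(T)** A symmetric 3-tensor whose slices are all scalar matrices is zero.

Indeed, if $T_{kij}=c_k\delta_{ij}$, then $c_k=T_{kii}=T_{iki}=0$ for any $i\ne k$.

### C.2 Classification

**Lemma C.1 (rigidity).** Let $\nu\ne0$ be a Radon measure of polynomial growth. Suppose it is $R$-factorized for all $R$ in a set $G$ with $\sigma(G)>0$. Then $\nu$ is a multiple of a point mass, an isotropic Gaussian, or Lebesgue measure.

*Proof.* Let $R\in G$, and let $h$ be an integer power of $K$. For $s\in\{\pm1\}^D$, put $O_s(w)=w+R\prod_j\big(s_j\cdot(0,h)\big)$. Up to boundaries, these are children of one cube. Thus, for almost every $w$,
$$\nu(O_s)\nu(O_{s'})=\nu(O_{s|s'})\nu(O_{s'|s})\quad\text{for all }s,s'.\tag{C1}$$

*Step 1: an atom carries all the mass.* Suppose $m=\nu(\{y\})>0$ and $\nu'=\nu-m\delta_y\ne0$. Fix $h$ with $\nu'(B(y,h/2))>0$. By (N1) and Fubini, we may choose $R\in G$ so that all boundaries $\partial O_s(y)$ are $\nu'$-null. Put $p_s=\nu'(O_s(y))$. Choose $s$ with $p_s>0$, and let $s'=-s$.

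Let $w\to y$ in (C1), first with $y\in O_{s'}(w)$ and then with $y\in O_{s|s'}(w)$. We obtain
$$p_s(p_{s'}+m)=p_{s|s'}p_{s'|s},\qquad p_sp_{s'}=(p_{s|s'}+m)p_{s'|s}.$$
Subtracting gives $m(p_s+p_{s'|s})=0$, a contradiction. We may now assume that $\nu$ is atomless.

*Step 2: the support $\Sigma$ is all of $\mathbb R^D$.* Otherwise, some open ball misses $\Sigma$ and has a boundary point in $\Sigma$. Translate that point to $0$, and call the center $n$. Then $\langle n,z\rangle\le|z|^2/2$ on $\Sigma$.

Let $\mathcal T$ be the set of limits of $z/|z|$ as $z\to0$ in $\Sigma\setminus\{0\}$. It is compact, and it is nonempty because $\nu$ is atomless. Its support function satisfies $\psi(n)\le0$. Choose $R\in G$ satisfying (N3) and use its coordinates, reversing axes so that all $n_j\ge0$. Write $z=(z',z'')$ for the two patches.

We claim that
$$z\in\Sigma,\ |z|<h\quad\Longrightarrow\quad\Sigma\cap\overline{O_s((z',0))}\ne\varnothing\ \text{ for every }s.\tag{C2}$$
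To see this, take a small generic translate $O$ of $O_s((z',0))$ that contains $(z',0)$, and extend it to a lattice of cubes. The cells containing $0$ and $z$ have positive mass. Their indices differ by at most one in each coordinate, and their mixed cell is $O$. So (C1) gives $\nu(O)>0$. Letting the translation tend to zero proves (C2).

Fix $w\in\mathcal T$. Apply (C2) along $z\to0$ with $z/|z|\to w$ and $|z|<h\le K|z|$. Divide the resulting points of $\Sigma$ by $|z|$ and pass to a subsequence. For each $s$, this gives $v\in[0,\infty)\mathcal T$ such that
$$s_j\big(v-(w',0)\big)_j\ge0\quad\text{for all }j.\tag{C3}$$
With all signs positive, $\langle n',w'\rangle\le\langle n,v\rangle\le0$. Hence $\psi((n',0))\le0$. By symmetry, $\psi((0,n''))\le0$.

Now pick $w\in\mathcal T$, exchanging the patches if necessary so that $w'\ne0$. In (C3), use the signs of $w'$ on the first patch and positive signs on the second. Then $v\ne0$ and $\langle n'',v''\rangle\ge0$. It follows that $\psi((0,n''))=0$, contrary to (N3).

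*Step 3: full support gives a Gaussian form.* Fix $R\in G$ and a generic lattice of side $h$. All its cells have positive mass. By (C1), their log-masses have zero mixed differences across the two patches, so the array of masses is a product. Letting $h\to0$ shows that $\nu$ is a product measure in this frame.

The smooth function
$$\Lambda(y)=\log\int e^{\langle y,z\rangle-|z|^2/2}\,d\nu(z)$$
therefore satisfies $\langle Re_1,\nabla^2\Lambda(y)Re_D\rangle=0$ for all $y$ and all $R\in G$. By (N2), its Hessian is everywhere scalar. By (T), its third derivative vanishes. Uniqueness of Laplace transforms shows that $e^{-|z|^2/2}\nu$ is a multiple of an isotropic Gaussian.

Thus $\nu$ has density $e^{a|z|^2+\langle b,z\rangle+c}$. Polynomial growth forces $a<0$, or else $a=0$ and $b=0$. □

## D FROM SUMMABILITY TO FLATNESS

Suppose Proposition B.3 fails. We use two standard consequences of the differentiation theory of Radon measures (Mattila, 1995, Chapter 2). At $\mu$-almost every $x$, the averages of a given bounded function over $B(x,\rho)$ converge to its value. Since $\mu$ is singular, we also have
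$$d_t(x):=\frac{\mu(B(x,h_t))}{|B(x,h_t)|}\longrightarrow\infty\quad\mu\text{-a.e.}\tag{D1}$$

### D.1 Choice of frames

Let $G_x$ be the set of $R$ for which the $\mu$-average of $g_t^R$ over $B(x,\rho)$ tends to zero as $t\to\infty$ and $\rho\to0$ jointly. This is a Borel condition on $(R,x)$. Differentiating the functions $\sup_{t\ge n}g_t^R$ shows that $R\in G_x$ for $\mu$-almost every $x\in E_R$.

Put $J=D(D+1)/2$. Repeated use of (N2) shows that $\sigma^{\otimes J}$-almost every tuple $(R_1,\dots,R_J)$ satisfies
$$M\text{ symmetric},\quad\langle R_le_1,MR_le_D\rangle=0\text{ for all }l\quad\Longrightarrow\quad M\text{ scalar}.\tag{D2}$$
Our assumption gives $\int\sigma\{R\in G_x:x\in E_R\}^J\,d\mu(x)>0$. By Fubini, there are a tuple satisfying (D2) and a Borel set $E$ with $\mu(E)>0$ such that
$$\sigma(G_x)>0,\qquad\sum_tg_t(x)<\infty\quad(x\in E),\qquad\text{where }g_t=\sum_lg_t^{R_l}.\tag{D3}$$
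We may assume that $E$ has diameter at most one and that (D1) holds on $E$. Constants in $\lesssim$ may now depend on $D$, $K$ and the tuple.

Call a limit $\nu=\lim\mu(z_n+h_{t_n}\,\cdot)/M_n$ a *blow-up at $x$* if, for each $L$, there are $\rho_n\to0$ with
$$B(z_n,Lh_{t_n})\subset B(x,\rho_n),\qquad\mu(B(x,\rho_n))=O(M_n).$$
Then (B2) holds for every $R\in G_x$. So Lemma C.1 applies to every nonzero blow-up of polynomial growth at a point of $E$.

### D.2 Mass near a concentrated cluster

**Lemma D.1 (annulus bound).** There is $k\ge2$ such that, for $z\in\operatorname{supp}\mu$, $t\ge k$ and $B_s=B(z,h_s)$,
$$\mu(B_{t+k})\,\mu(B_t\setminus B_{t+1})\lesssim\mu(B_{t-k})^2g_{t-2}(z)+\mu(B_{t-k}\setminus B_{t+k})^2.\tag{D4}$$

*Proof.* In the grid $(R_l,u)$, let $C=C_{t-2}(z)$, and let $C^a$ contain $z$. Call $b$ *diagonal* if $b_1\ne a_1$ and $b_D\ne a_D$.

Let $y\in B_t\setminus B_{t+1}$. Apply (D2) to rank-one matrices and use compactness of the sphere. For some $l$, coordinates $1$ and $D$ of $R_l^{-1}(y-z)$ both have size $\gtrsim h_t$. Every coordinate has size at most half the side of a child. The coordinates of $u$ are independent, so $y$ lies in a diagonal child with probability at least some fixed $c>0$.

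Choose $k$ so that $Dh_{t-2}\le h_{t-k}$ and so that $B_{t+k}\subset C^a$ with probability at least $1-c/2$. On this event, for diagonal $b$, both $C^{a|b}$ and $C^{b|a}$ lie in $B_{t-k}\setminus B_{t+k}$. Therefore
$$\mu(B_{t+k})\,m_b\le m_am_b\le2\Gamma_\mu(C)+2\mu(B_{t-k}\setminus B_{t+k})^2.$$
Sum over diagonal $b$, integrate over the event, and sum over $l$. Each point of the annulus is counted with weight at least $c/2$. □

### D.3 Convergence to Lebesgue measure

Put $\mu_{x,t}=\mu(x+h_t\,\cdot)/\mu(B(x,h_t))$. Let $\lambda$ be Lebesgue measure normalized on the unit ball.

**Lemma D.2 (flatness).** For $\mu$-almost every $x\in E$, we have $\mu_{x,t}\to\lambda$.

*Proof. Step 1: $\lambda$ is almost surely a limit point.* Suppose not. Then there are $F\subset E$ with $\mu(F)>0$, an open neighborhood $\mathcal U$ of $\lambda$, and $t_*$ such that $\mu_{z,t}\notin\mathcal U$ for $z\in F$ and $t\ge t_*$. By Egorov's theorem, we may assume that $\sum_tg_t$ converges uniformly on $F$. Fix a $\mu$-density point $x\in F$.

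A blow-up with centers $z_n\in F$ cannot have a continuous positive density. If it did, then for a large fixed $j$ we would have $\mu_{z_n,t_n+j}\in\mathcal U$ for large $n$. By Lemma C.1, every nonzero blow-up at $x$ with polynomial growth and centers in $F$ is therefore a point mass. We construct one that is not.

By (D1), there are $s_n\to\infty$ with $d_{s_n}(x)=\max_{0\le t\le s_n}d_t(x)$. Then $\mu_{x,s_n}(B(0,K^j))\le K^{jD}$ for $0\le j\le s_n$. A subsequence converges to a blow-up of polynomial growth that charges $B(0,1)$. This limit is a point mass. With
$$M_n=\mu(B(x,2h_{s_n})),\qquad F_n=F\cap B(x,2h_{s_n}),$$
we obtain
$$\mu(F_n)\sim M_n\sim\mu(B(x,Lh_{s_n}))\quad\text{for each fixed }L\ge2.\tag{D5}$$

Let $\tau_n$ be the first level at least $s_n-2$ at which $\mu(B(z,h_{\tau_n}))\le M_n/2$ for all $z\in F_n$. It exists because $\mu$ is atomless. At level $s_n-2$ these balls have mass at least $M_n$, so $\tau_n>s_n-2$.

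By minimality and (D5), some ball of radius $h_{\tau_n-1}$ meets $F_n$ in mass at least $M_n/3$. Cover it by boundedly many sets of diameter $h_{\tau_n+k+2}$. This gives $z_n\in F_n$ with
$$\mu(B(z_n,h_{\tau_n+k+2}))\gtrsim M_n.\tag{D6}$$

Put $\alpha_t=\mu(B(z_n,h_t)\setminus B(z_n,h_{t+1}))/M_n$. For $s_n-2\le t<\tau_n$, (D4)–(D6) give
$$\alpha_t\lesssim g_{t-2}(z_n)+\Big(\sum_{|s-t|\le k}\alpha_s\Big)^2.$$
Sum over this range. The left sides total at least $1/2$. The terms $g_{t-2}(z_n)$ total $o(1)$ by uniform convergence. Also $\sum_{s\ge s_n-2-k}\alpha_s\le2$ for large $n$, by (D5). Consequently $\alpha_{t_n}\gtrsim1$ for some $t_n\in[s_n-2-k,\tau_n+k]$.

By (D5), a subsequence of $\mu(z_n+h_{t_n}\,\cdot)/M_n$ converges to a blow-up at $x$ of mass at most one. It charges $\{K^{-1}\le|y|\le1\}$. By (D6), it also charges $B(0,K^{-2})$. This is the required contradiction.

*Step 2: the whole sequence converges.* Let $x\in E$ have $\lambda$ as a limit point. Put
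$$q_t=\frac{\mu(B(x,h_{t-1}))}{\mu(B(x,h_t))},\qquad I=[K^D/2,\,2K^D].$$
There are arbitrarily long and arbitrarily late runs of levels with $q_t\in I$.

Suppose $t_n\to\infty$ and $q_t\in I$ for $t_n-n<t\le t_n$. Then
$$2^j\le\mu_{x,t_n}(B(0,K^j))\le(2K^D)^j\qquad(0\le j\le n).$$
The sequence is precompact, and its limit points are blow-ups with polynomial growth and infinite mass. Lemma C.1 gives $\mu_{x,t_n}\to\lambda$. In particular, $q_{t_n+1}\to K^D$.

If $q_t\notin I$ infinitely often, we could choose such $t_n$ at the ends of runs, which contradicts this limit. So $q_t\in I$ eventually. The preceding paragraph then applies to a subsequence of any sequence of levels tending to infinity. □

## E FLAT POINTS CARRY NO SINGULAR MASS

Flatness alone is compatible with singularity. We show that the density $d_t$ must grow at a rate quadratic in the nonuniformity of the child laws, whereas (D3) permits only a quartic rate.

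Let $\xi=\sum_{l=1}^J\sum_{i=1}^5R_lA_{l,i}$, where the $A_{l,i}$ are independent uniform digit vectors. Put $\ell=\max|\xi|$ and $L=4\ell+2D$. For a function $\Phi\ge0$ on cubes, define
$$\mathsf A_t\Phi(x)=\sum_lh_t^{-D}\int_{|y-x|\le Lh_t}\Phi(C_{R_l,t}[y])\,dy.$$
Let $U$ be the uniform child law, and set
$$\gamma_t^2=\mathsf A_t\big[\Gamma_\mu(C)/\mu(C)^2\big],\qquad\beta_t^2=\mathsf A_t\big[H^2(\mu_C,U)\big].$$
Null cubes contribute zero. Convergence to $\lambda$ is uniform over cubes in a bounded region. Hence Lemma D.2 gives $\beta_t\to0$ and $d_{t+1}/d_t\to1$ almost everywhere on $E$.

### E.1 Lower bound on density growth

By Egorov's theorem and differentiation, there are $E'\subset E$ of positive measure and $t_0$ with the following property. If $x\in E'$, $t\ge t_0$, $|y-x|\le Lh_t$ and $C=C_{R_l,t}[y]$, then
$$\tfrac12d_t(x)\le\frac{\mu(C)}{|C|}\le2d_t(x),\qquad\mu(B(y,2Lh_t))\lesssim\mu(C\cap E).\tag{E1}$$
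Call these cubes *near*. Let $T_n(x)$ be the first $t\ge t_0$ with $d_t(x)>e^n$. It is finite by (D1). All sums over levels below start at $t_0$.

**Lemma E.1 (quadratic bound).** For $\mu$-almost every $x\in E'$,
$$\sum_t\gamma_t^2<\infty,\qquad\liminf_{n\to\infty}\frac1n\sum_{t<T_n}\beta_t^2<\infty.$$

*Proof.* Fubini and (E1) give
$$\int_{E'}\mathsf A_t\Phi\,d\mu\lesssim\sum_l\int_E\mathbb E_u\big[(\Phi\mathbf 1_{\rm near})(C_t(z))\big]\,d\mu(z),\tag{E2}$$
where the $l$th term uses the grid $(R_l,u)$.

For a near cube $C\ni z$, (E1) gives $\mu(B(z,Dh_t))\lesssim\mu(C)$. Before choosing $E'$, we may shrink $E$ so that $\sum_tg_t$ is bounded on it. Then (E2) yields
$$\int_{E'}\sum_t\gamma_t^2\,d\mu\lesssim\int_E\sum_tg_t\,d\mu<\infty.$$

For the second claim, fix a grid. Put $\theta_t=\mu(C_t)/|C_t|$ and $p=\mu_{C_t}$. For $0<\varepsilon\le1/2$, the weighted AM–GM inequality gives
$$\mathbb E_\mu\big[(\theta_{t+1}/\theta_t)^{-\varepsilon}\mid C_t\big]=\sum_ap_a^{1-\varepsilon}U_a^\varepsilon\le1-2\varepsilon+2\varepsilon\sum_a\sqrt{p_aU_a}=1-\varepsilon H^2(p,U).$$
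Telescope within the boundedly many level-zero cells that meet $E$:
$$\varepsilon\int_E\sum_t\theta_t^{-\varepsilon}H^2(\mu_{C_t},U)\,d\mu\le\sum_{C_0\cap E\ne\varnothing}\mu(C_0)^{1-\varepsilon}\lesssim1.$$
Take $\varepsilon=1/n$, and apply (E2) to $\Phi(C)=H^2(\mu_C,U)\mathbf 1\{\mu(C)\le2e^n|C|\}$. Using (E1), we obtain
$$\int_{E'}\sum_{t<T_n}\beta_t^2\,d\mu\lesssim n.$$
Fatou's lemma completes the proof. □

### E.2 Upper bound on density growth

**Lemma E.2 (quartic bound).** For $\mu$-almost every $x\in E'$, there is $c_x<\infty$ such that, for all $T\ge t_0$,
$$\log d_T(x)\lesssim c_x+\sum_{t<T}(\gamma_t^2+\beta_t^4).$$

*Proof.* Let $X\sim\mu$, and let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, independent of $X$. Put
$$Y_t=X+\sum_{s>t}h_s\xi_s.$$
The added noise has norm at most $2\ell h_{t+1}\le\ell h_t$. It is a sum of five independent uniform variables on each cube $h_tR_l[0,1)^D$. Hence $Y_t$ has a $C^3$ density $F_t$, and
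$$F_t(y)=\mathbb E\,F_{t+1}(y-h_{t+1}\xi).\tag{E3}$$

Fix $x$ with $\mu_{x,t}\to\lambda$. Then $F_t/d_t(x)\to1$ uniformly on $B(x,3\ell h_t)$. Define
$$\Theta_{i,t}(x)=\frac{h_t^i}{d_t(x)}\sup_{B(x,3\ell h_t)}|\nabla^iF_t|,\qquad i=1,2,3.$$

*Step 1: third derivatives.* Fix $l$, and write $h=h_t$, $v=R_le_1$ and $w=R_le_D$. Let $\chi$ be the uniform density on $hR_l[0,1)^D$. Then $F_t=\mu*\chi*\chi*\varphi$, where $\varphi$ is a $C^1$ density with $|\nabla\varphi|\lesssim h^{-D-1}$.

Define
$$\mathsf Df(y)=f(y)-f(y-hv)-f(y-hw)+f(y-hv-hw).$$
As distributions, $h^2\partial_v\partial_w\chi=\mathsf D\omega$, where $\omega$ is the uniform probability measure on a face of codimension two. Thus
$$h^2\nabla\partial_v\partial_wF_t=\mathsf D(\mu*\chi)*(\omega*\nabla\varphi).\tag{E4}$$
The last factor is $O(h^{-D-1})$ and is supported in $B(0,\ell h)$.

For almost every $y$,
$$\mathsf D(\mu*\chi)(y)=h^{-D}(m_{00}-m_{10}-m_{01}+m_{11}).$$
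Here $m_{ij}$ is the mass of the child $ie_1+je_D$ of the cube $C=C_{R_l,t-1}[y-hR_l(\mathbf 1+e_1+e_D)]$. We use the identity
$$m_{00}(m_{00}-m_{10}-m_{01}+m_{11})=(m_{00}m_{11}-m_{10}m_{01})+(m_{00}-m_{10})(m_{00}-m_{01}).$$
For large $t$ and $|y-x|\le4\ell h$, flatness gives $m_{00}\asymp\mu(C)\asymp d_th^D$. It follows that
$$|\mathsf D(\mu*\chi)(y)|\lesssim d_t\Big(\frac{\sqrt{\Gamma_\mu(C)}}{\mu(C)}+H^2(\mu_C,U)\Big).$$

By (D2), (T) and equivalence of finite-dimensional norms,
$$|\nabla^3F_t|\lesssim\sum_l|\nabla\partial_{R_le_1}\partial_{R_le_D}F_t|.$$
Combining these bounds with (E4) and Cauchy–Schwarz gives, for large $t$,
$$\Theta_{3,t}\lesssim\gamma_{t-1}+\beta_{t-1}^2.\tag{E5}$$

*Step 2: first derivatives.* By (E3), $\nabla^iF_t(x)$ is an average of values of $\nabla^iF_{t+1}$ in $B(x,\ell h_{t+1})$. For $i=1,2$, the mean value inequality gives
$$\Theta_{i,t+1}\le K^{-i}\frac{d_t}{d_{t+1}}\Theta_{i,t}+4\ell\,\Theta_{i+1,t+1}.$$
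The first coefficient is at most $2/3$ for large $t$. Take $\ell^2$ norms in $t$, first for $i=2$ and then for $i=1$. With (E5), this yields
$$\sum_{t\le T}\Theta_{1,t}^2\lesssim c_x+\sum_{t<T}(\gamma_t^2+\beta_t^4).\tag{E6}$$

*Step 3: the density.* Use the increasing filtration $\mathcal F_t=\sigma(Y_t,\xi_1,\dots,\xi_t)$. By Bayes' rule, the conditional law of $\xi_{t+1}$ given $\mathcal F_t$ has density
$$r_t(\zeta)=\frac{F_{t+1}(Y_t-h_{t+1}\zeta)}{F_t(Y_t)}$$
with respect to the law of $\xi$. Let $V_t$ be the variance of $r_t$ under that reference law. Then
$$\mathbb E\big[F_{t+1}(Y_{t+1})/F_t(Y_t)\mid\mathcal F_t\big]=1+V_t.$$
Consequently
$$\frac{F_T(Y_T)}{F_{t_0}(Y_{t_0})\prod_{t_0\le t<T}(1+V_t)}$$
is a nonnegative martingale, and is almost surely bounded.

All points $Y_t-h_{t+1}\zeta$ lie in $B(X,3\ell h_{t+1})$. Almost surely on $\{X\in E'\}$, we therefore have $V_t\lesssim\Theta_{1,t+1}(X)^2$ for large $t$, and $F_T(Y_T)\sim d_T(X)$. For a fixed constant $c$, it follows that
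$$\sup_T\Big(\log d_T(X)-c\sum_{t\le T}\Theta_{1,t}(X)^2\Big)<\infty.$$
This condition depends only on $X$, so it holds $\mu$-almost everywhere on $E'$. Now apply (E6). □

*Proof of Proposition B.3.* Choose $x\in E'$ satisfying Lemmas D.2, E.1 and E.2. Along a subsequence of $n$, we have $\sum_{t<T_n}\beta_t^2=O(n)$. Since $\beta_t\to0$, it follows that $\sum_{t<T_n}\beta_t^4=o(n)$ along this subsequence. Hence
$$n<\log d_{T_n}(x)\lesssim c_x+\sum_t\gamma_t^2+\sum_{t<T_n}\beta_t^4=o(n),$$
a contradiction. This also completes the proof of Theorem 1. □

## F RATES OF ACCUMULATION

*Proof of Proposition 2.* Put $\varepsilon_k=1/(2\sqrt k)$, and let
$$\varrho=\prod_{k\ge1}\big(1+\varepsilon_k\cos(2\pi4^kx_1)\big)$$
be the corresponding periodic Riesz product. It is atomless, and it is singular because $\sum\varepsilon_k^2=\infty$ (Zygmund, 1959, Chapter V, §7). Take
$$P\propto e^{-|x|}\,\varrho(dx_1)\,dx_2\cdots dx_D.$$

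For a cube $C$ of level $t\ge1$, choose $n$ with $4^{-n}\le h_t<4^{1-n}$. The logarithm of $e^{-|x|}$ times the first $n$ factors oscillates on $C$ by
$$O\Big(h_t+h_t\sum_{k\le n}\varepsilon_k4^k\Big)=O(\varepsilon_n).$$

Expand the remaining factors into exponentials. The terms with largest index $k>n$ have frequencies of size at least $4^k/2$. Their coefficients have total absolute value at most $\varepsilon_n(3/2)^{k-n}$. In any orientation, the average of $e^{2\pi i\omega x_1}$ over a child is $O(1/(|\omega|h_t))$. Thus every partial tail product has average $1+O(\varepsilon_n)$ on each child. The estimate passes to the limit, since child boundaries are null.

Hence $P_C(a)=K^{-D}(1+O(\varepsilon_n))$, and
$$\mathrm{KL}(P_C\|\bar P_C)\le\mathrm{KL}(P_C\|U)=O(\varepsilon_n^2)=O(1/t).$$
The last assertion of the proposition is Theorem 1(ii). □

*Proof of Proposition 3.* Use Appendix B with $\mu=P$ and Haar measure $\sigma$. By (B1), $\int g_t^R\,dP\le8\,\mathbb E_u\Delta_t$. If (4) fails, there are $t_n\to\infty$ with
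$$\sum_{|j|\le n}\mathbb E_{R,u}\Delta_{t_n+j}\to0.$$
By Fubini and the upper mass bound, for fixed $L$ and $j$ the functions
$$(R,z)\longmapsto h_{t_n}^{-\alpha}\int_{B(z,Lh_{t_n})}g^R_{t_n+j}\,dP$$
tend to zero in $L^1(\sigma\otimes P)$. Along a diagonal subsequence, they all converge almost everywhere. So some $z\in\operatorname{supp}P$ satisfies (B2) for almost every $R$, with $z_n=z$ and $M_n=h_{t_n}^\alpha$.

A further subsequence of the rescaled measures converges to a measure $\nu$ with $\nu(B(0,\rho))\asymp\rho^\alpha$ for all $\rho>0$. Lemmas B.2 and C.1 apply to $\nu$. None of the three measures in Lemma C.1 has this growth when $0<\alpha<D$. □

## G LIMITATIONS AND FUTURE WORK

Theorem 1 concerns total variation at unbounded precision and fixed dimension. It gives no rate in the switching level, and it is compatible with the small Wasserstein error guaranteed by Corollary 2.1 of the SMM paper. Its lower bound does not cover a grid deliberately aligned with the target, or samplers that refine different coordinates to different depths. For $D\ge3$ we prove only that the exceptional orientations form a Haar-null set. Their finer structure remains open.
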